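\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\Me}{M_{\mathrm{eff}}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Minimax Cost of Learning the Router in Mixture-of-Experts}
\author{Claude}
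\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing oracle inequalities for mixture-of-experts (MoE) models charge a statistical cost that is linear in the number $M$ of routed experts. We sharpen the inequality of He et al.\ (2026) for dense softmax routing in each of its three terms, assuming only bounded noise variance. The approximation error receives leading constant one. In fixed input dimension $d$, the factor $M$ multiplying the expert-learning error becomes $(\log M)^{d/2}$. The router-estimation error $M\log(Mn)/n$ becomes
\[
\min\left\{\frac{M\log\log M}{n},\ \sqrt{\frac{(\log M)^{d/2}}{n}\log\Big(\log M+\frac M{\sqrt n}\Big)}\right\}
\]
whenever $\log M$ is at least a fixed positive power of $\log n$. In this range we prove matching minimax lower bounds, including all logarithmic factors. We also determine the minimax rate of Top-$K$ routing for fixed $K$. With known experts, a dense router is uniformly learnable exactly when $(\log M)^{1+d/2}=o(n)$, and a Top-$K$ router exactly when $M\log n=o(n)$.
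\end{abstract}

\section{Introduction}

A mixture-of-experts (MoE) model predicts by averaging a collection of experts, with weights that a router computes from the input \citep{jacobs}. Large systems use many experts and often evaluate only a few of them on each input \citep{shazeer}. Every added expert gives the router more parameters to learn. This paper determines how much data those parameters require.

Much of the statistical theory of MoE concerns parameter estimation in a correctly specified model of fixed size; see, for example, \citet{nguyen}. \citet{he} instead treat the router as a localized aggregation rule, applied to $M$ experts that a black-box procedure trains over time. For dense softmax gates with linear scores and parameters in a box of radius $C_1\log M$, their main oracle inequality has the form
\begin{equation}\label{eq:he}
\EE\|\hat f-f_0\|_{L_2(P_X)}^2\le C\Big\{\fA_\soft+M\bar a^2+\frac{Md}{n}\log(Mdn)\Big\}.
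\end{equation}
Here $\fA_\soft$ is the approximation error of the best gate and $\bar a^2$ bounds the time-averaged error of each expert. The noise density must be known up to scale. They prove a similar bound for Top-$K$ gates under margin and separation conditions. \citet{ghosh} subsequently analyzed least squares with parametric experts, fixed design and Gaussian noise. Their oracle inequalities have leading constant three and need no margin condition, because they count routing patterns as in \citet{zhao}. Their rates are also linear in $M$. Their lower bound measures the cost of estimating the experts, and assumes that the gating class contains a hard partition.

These results leave open whether the linear cost in \eqref{eq:he} is necessary. There is reason to doubt it. For weights that do not depend on the input, the optimal aggregation rate changes at $M\approx\sqrt n$ from $M/n$ to $\{\log(eM/\sqrt n)/n\}^{1/2}$ \citep{juditsky,tsybakov,yang}. That theory does not apply directly to a router, since the gating class is not convex and different inputs can use different experts.

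Our first contribution is a bound on how many experts a dense router can use. If its parameters are bounded by $B$, the peak gating weights of all the experts sum to at most $O(1+B)^{d/2}$, whatever the value of $M$. This effective number of experts controls both the propagation of expert errors and the approximation of a dense gate by a small one.

Our second contribution is an oracle inequality with leading constant one and smaller learning costs than \eqref{eq:he} (Theorem~\ref{thm:upper}). It holds in every dimension and for any noise with bounded conditional variance. For moderate $M$ it replaces the logarithm by an iterated logarithm. For large $M$ and fixed $d$, the dependence on $M$ becomes polylogarithmic.

Our third contribution is a minimax lower bound (Theorem~\ref{thm:lower}). In fixed dimension it matches both learning costs up to constants, provided that $\log M$ is at least a fixed positive power of $\log n$. For smaller $M$ above a constant, the bounds differ by at most a factor $\log\log n$.

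Our final contribution is the corresponding rate for Top-$K$ routing (Theorems~\ref{thm:topk} and~\ref{thm:topklower}). For fixed $K$ the linear cost is necessary. Dense and sparse routers, whose earlier upper bounds nearly coincide, therefore have exponentially different sample complexities.

Section~\ref{sec:eff} introduces the effective number of experts. Sections~\ref{sec:dense} and~\ref{sec:sparse} treat dense and sparse routing, and Section~\ref{sec:concl} discusses what remains open. All proofs are in the supplementary material.

\medskip\noindent\textbf{Notation.} We write $[M]=\{1,\dots,M\}$ and $a\wedge b=\min\{a,b\}$. The Euclidean norm is $\|\cdot\|$, and the $L_2(P_X)$ norm is $\|\cdot\|_P$. Kullback--Leibler divergence is $\KL$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants with the dependence allowed in the statement under discussion.

\subsection{Mathematical formulation}

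We use the architecture of \citet{he}. Inputs lie in $\mathcal X\subset\{x\in\RR^d:\|x\|\le C_X\sqrt d\}$, where $C_X\ge1$. There are $M\ge2$ routed experts and $M_S\ge0$ shared experts. Routed expert $m$ has score $s_m(x;\theta)=\beta_m^\top x+\alpha_m$, where $\theta_m=(\beta_m,\alpha_m)$, $\theta=(\theta_1,\dots,\theta_M)\in\RR^D$ and $D=M(d+1)$. The dense softmax gate is
\[
g_m^\soft(x;\theta)=\frac{\exp\{s_m(x;\theta)\}}{\sum_{j=1}^M\exp\{s_j(x;\theta)\}}.
\]
The Top-$K$ gate $g^{(K)}$ keeps the $K$ largest of these weights and renormalizes them, breaking ties toward smaller indices. Thus $g^{(M)}=g^\soft$. The output is the sum of the shared experts plus the gated average of the routed experts. For $B>0$, let
\[
\Theta(B)=\{\theta\in[-B,B]^D:\theta_M=0\}.
\]
The setting of \eqref{eq:he} is $B=C_1\log M$ with $C_1>1/2$.

\section{The effective number of experts in dense MoE}\label{sec:eff}

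An expert can influence the prediction only to the extent that it receives weight at some input. Define its peak weight, and the effective number of experts, by
\[
\bar g_m(\theta)=\max_{\|x\|\le C_X\sqrt d}g_m^\soft(x;\theta),\qquad
\Me=M\wedge(1+2eC_XB)^{d/2}.
\]
A hard partition can give every expert peak weight one. A bounded softmax gate cannot.

\begin{proposition}\label{prop:eff}
For every $\theta\in\Theta(B)$, we have $\sum_{m=1}^M\bar g_m(\theta)\le\Me$.
\end{proposition}

If $x$ is viewed as the parameter of an exponential family on $[M]$, this is the Shtarkov sum \citep{shtarkov}. The exponent $d/2$ is familiar from its asymptotic theory \citep{rissanen}; here we need a bound that is uniform over the family. Covering the input space by regions on which all scores vary by $O(1)$ would give only $B^d$. We obtain the square root from the parametrization of \citet{minty}, in the spirit of the polytope approximation of \citet{dudley}.

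The same sum is the total sensitivity of \citet{langberg}, which suggests sampling experts in proportion to their peak weights. Put $\tilde x=(x/(C_X\sqrt d),1)$ and $L=C_XBd$. For $\omega=(i_j,V_j)_{j\le k}\in([M]\times\RR^{d+1})^k$, define a gate supported on at most $k$ experts by
\[
g^\omega_m(x)=\frac{\sum_{j:i_j=m}\exp(V_j^\top\tilde x)}{\sum_{j=1}^k\exp(V_j^\top\tilde x)}.
\]
Let $\pi_k$ be the following prior on $\omega$. The indices are uniform over nondecreasing sequences in $[M]^k$. Independently, the $V_j$ have i.i.d.\ centered Gaussian coordinates with variance $1/2+5L^2/(d+1)$.

\begin{proposition}\label{prop:sparsify}
For every $\theta\in\Theta(B)$ and $k\ge1$, there is a probability law $\nu_\theta$ such that
\[
\KL(\nu_\theta\|\pi_k)\le k\log\Big(e+\frac{eM}k\Big)+\frac{k(d+1)}2\log(1+10L^2),
\]
and, for all $A>0$, $x\in\mathcal X$ and $y,y_1,\dots,y_M\in[-A,A]$,
\[
\int\Big(\sum_mg_m^\omega(x)y_m-y\Big)^2\nu_\theta(d\omega)
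\le\Big(\sum_mg_m^\soft(x;\theta)y_m-y\Big)^2+\frac{87A^2\Me}{k}.
\]
\end{proposition}

This is a version of Maurey's sampling argument for gates, with the ratio handled as in self-normalized importance sampling \citep{agapiou}. A related compression problem arises for softmax attention \citep{liberty}, where \citet{chen} also use sensitivity sampling. Our construction additionally adds Gaussian noise of constant size to the sampled parameters. The noise multiplies the mean of every exponential by the same factor, which cancels in the softmax. The parameters therefore need not be encoded accurately, and this is what gives the exact logarithm in the risk bound.

\section{Minimax risk bounds for dense MoE}\label{sec:dense}

We now turn these approximation results into risk bounds, and then show that the bounds are sharp.

\subsection{Setting and estimation procedures}

The observations are i.i.d.\ copies of $(X,Y)$, where $Y=f_0(X)+\varepsilon$ and $X\sim P_X$. A black-box procedure processes them in order. At time $t$ it holds experts $\hat f^t_{S,j}$ and $\hat f^t_{R,m}$, which depend on the first $t$ observations and on independent randomness.

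\begin{assumption}\label{ass:noise}
$\EE(\varepsilon\mid X)=0$ and $\EE(\varepsilon^2\mid X)\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{ass:bounded}
$|f_0|\le A$, and $|\sum_j\hat f^t_{S,j}+\hat f^t_{R,m}|\le A$ for all $m$ and $t$.
\end{assumption}
\begin{assumption}\label{ass:experts}
There are deterministic functions $f^*_{S,j},f^*_{R,m}$ and numbers $a_t$ such that $\EE\|\hat f^t_{S,j}-f^*_{S,j}\|_P^2\le a_t^2$ and $\EE\|\hat f^t_{R,m}-f^*_{R,m}\|_P^2\le a_t^2$ for all $j,m,t$.
\end{assumption}

The assumptions of \citet{he} imply these after rescaling $A$ and $a_t$ by constants. We take the upper bound $v=4\sigma^2+36A^2$ as known. The noise law and $P_X$ are unknown.

The router is learned from a block of $n$ consecutive observations, relabeled $(X_i,Y_i)_{i\le n}$. Fix a nonempty set $\mathcal I$ of times preceding this block, and put
\[
f_m=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\Big(\sum_j\hat f^t_{S,j}+\hat f^t_{R,m}\Big),\qquad
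F_\theta=\sum_mg^\soft_m(\cdot;\theta)f_m,\qquad
\bar a^2=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}a_t^2.
\]
For comparison with \eqref{eq:he}, take $\mathcal I$ to be the calibration times of \citet{he} and use their aggregation block for the router. Then $n$ is a fixed fraction of their sample size, and $\bar a^2$ is their $\bar a_{n_2}^2$.

We use two procedures. The first aggregates a family of candidates under a prior.

\begin{algorithm}[Aggregation under bounded variance]\label{alg:agg}
The input is a family $\{F_\omega\}$ with a prior $\pi$.
\begin{enumerate}[label=(\alph*),nosep]
\item Set $w_1=\pi$.
\item For $i=1,\dots,n$, let $\tilde f_i=\int F_\omega\,w_i(d\omega)$ and $u_i(\omega)=F_\omega(X_i)-\tilde f_i(X_i)$. Update by
\[
z_i=\frac{u_i}{v}\Big\{2\big(Y_i-\tilde f_i(X_i)\big)-\frac{u_i}2\Big\},\qquad
dw_{i+1}\propto\Big(1+z_i+\frac{z_i^2}2\Big)\,dw_i.
\]
\item Output $\hat f=n^{-1}\sum_i\tilde f_i$.
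\end{enumerate}
\end{algorithm}

The multiplier is that of \citet{catoni}, and the second-order update is close to that of \citet{wintenberger}. For large $M$ we use the candidates $\sum_mg_m^\omega f_m$ and the prior $\pi_k$. For moderate $M$, a uniform prior on a fine grid would cost a factor $\log n$. The second procedure avoids this cost.

\begin{algorithm}[Median comparison of two-gate averages]\label{alg:mom}
Let $J=\lceil8B(C_Xd+1)\rceil$ and $Q=\lceil\log_2(2n)\rceil$. Let $G$ be the smallest odd integer with $G\ge100D\log(eJQ)$. If $G>n$, output zero.
\begin{enumerate}[label=(\alph*),nosep]
\item Partition $[-B,B]^D$ into $J^D$ congruent cubes. Let $p_\theta(x)$ be the degree-$Q$ Taylor polynomial of $\theta\mapsto F_\theta(x)$ about the center of the cube containing $\theta$.
\item Fix a finite $\Theta_0\subset\Theta(B)$ whose gates approximate every gate of $\Theta(B)$ within $1/n$ in $\ell_1$, uniformly in $x$.
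\item Form $G$ disjoint blocks of $\lfloor n/G\rfloor$ observations. Let $T(h,f)$ be the median of the block averages of
\[
\ell_{h,f}(x,y)=\{y-h(x)\}^2-\{y-f(x)\}^2+\tfrac1{20}\{h(x)-f(x)\}^2.
\]
\item Choose $(\hat\theta,\hat\theta')\in\Theta_0^2$ to minimize $\max_{\theta''\in\Theta_0}T\big((p_\theta+p_{\theta'})/2,p_{\theta''}\big)$ over $(\theta,\theta')$. Output $\hat f=(F_{\hat\theta}+F_{\hat\theta'})/2$.
\end{enumerate}
\end{algorithm}

Averaging two candidates to obtain leading constant one goes back to \citet{audibert}; see also \citet{liang} and \citet{mendelson}. Min-max median criteria appear in \citet{lecue}, and \citet{depersin} analyzes medians of means through polynomial sign patterns. The observation specific to our problem is that the softmax is locally a polynomial of degree $O(\log n)$, up to error $1/n$. Only the logarithm of this degree enters the risk. The size of $\Theta_0$ does not enter at all.

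\subsection{Oracle inequality for dense softmax gating}

Define the oracle approximation risk and the router-learning cost by
\begin{align*}
\fA_\soft&=\inf_{\theta\in\Theta(B)}\Big\|f_0-\sum_jf^*_{S,j}-\sum_mg_m^\soft(\cdot;\theta)f^*_{R,m}\Big\|_P^2,\\
\fL_\soft&=\min\left\{1,\ \frac{Md}n\log\big(e+\{n\wedge(dB+\log n)\}\big),\ \sqrt{\frac{\Me\Lambda}n}\right\},
\end{align*}
where $\Lambda=\log(e+M/\sqrt n)+d\log(e+dB)$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:experts} hold. For all $n,d\ge1$, $M\ge2$ and $B>0$, there is an estimator such that
\begin{equation}\label{eq:upper}
\EE\|\hat f-f_0\|_P^2\le\Big\{\sqrt{\fA_\soft}+\big(M_S+\sqrt{\Me}\big)\bar a\Big\}^2+Cv\,\fL_\soft,
\end{equation}
where $C$ depends only on $C_X$.
\end{theorem}

When $B=C_1\log M$ and $M_S$ is fixed, the right side is at most a constant multiple of \eqref{eq:he}, uniformly in $d$. When the experts are exact, \eqref{eq:upper} bounds the excess risk over the best gate, which \eqref{eq:he} does not control under misspecification.

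\begin{remark}
\citet{he} state their result for a single gate and for an online sequence. Both forms follow here. Let $F_{\hat\theta}$ be an $L_2(P_X)$ projection of $\hat f$ on the dense class, as in their algorithm. Then $\|F_{\hat\theta}-f_0\|_P\le2\|\hat f-f_0\|_P+\|F_\theta-f_0\|_P$ for every $\theta$, so its risk is at most nine times the right side of \eqref{eq:upper}. For the online form, average the experts over the first half of their calibration block and learn the router on the second half. The resulting predictor is available throughout their aggregation block, and $\bar a^2\le2\bar a_{n_2}^2$.
\end{remark}

\subsection{Minimax lower bounds}

The lower bounds hold in a favorable setting. Let $X$ be uniform on $[0,1]^d$, so that $C_X=1$. Let the noise be independent $N(0,1)$, and let $M_S=0$. The learner is given fixed experts $f_1,\dots,f_M$ and $n$ observations. Define
\[
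\fM_\soft(n,a)=\sup_{(f_m)}\ \inf_{\hat f}\ \sup_{(f_m^*),\,\theta\in\Theta(B)}\EE\|\hat f-f_0\|_P^2,\qquad
f_0=\sum_mg^\soft_m(\cdot;\theta)f_m^*,
\]
where $|f_m|\le1$, $|f_m^*|\le1$ and $\|f_m-f_m^*\|_P\le a$. The approximation error is zero, so this quantity isolates the two learning costs.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $C_1>1/2$. There are $c>0$ and $M_0$, depending only on $(d,C_1)$, such that for all $n\ge1$, $M\ge M_0$, $B\ge C_1\log M$ and $a\ge0$,
\[
\fM_\soft(n,a)\ge c\min\{1,\Me a^2+\Psi\},
\]
where
\[
\Psi=\min\left\{\frac Mn\log\big(e+(n\wedge B)\big),\ \sqrt{\frac{\Me}n\log\Big(e+B+\frac M{\sqrt n}\Big)}\right\}.
\]
\end{theorem}

For fixed $d$, the only difference from Theorem~\ref{thm:upper} is the term $\log n$ inside the first logarithm of $\fL_\soft$. The bounds therefore match whenever $B\ge(\log n)^\kappa$ for a fixed $\kappa>0$. For the parameter box of \citet{he}, this gives the following rate.

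\begin{corollary}\label{cor:rate}
Let $B=C_1\log M$, $M\ge M_0$ and $\log M\ge(\log n)^\kappa$. With constants depending only on $(d,C_1,\kappa)$,
\[
\fM_\soft(n,a)\asymp1\wedge\left[(\log M)^{d/2}a^2+\min\left\{\frac{M\log\log M}n,\ \sqrt{\frac{(\log M)^{d/2}}n\log\Big(\log M+\frac M{\sqrt n}\Big)}\right\}\right].
\]
\end{corollary}

\begin{example}
Let $M\asymp n^b$ with $b>0$, and let $a=0$. The bound \eqref{eq:he} is of order $n^{b-1}\log n$ and gives no information for $b\ge1$. The minimax rate is $n^{b-1}\log\log n$ for $b\le1/2$, and $(\log n)^{d/4+1/2}/\sqrt n$ for every $b>1/2$.
\end{example}

\section{Minimax risk bounds for sparse MoE}\label{sec:sparse}

Multiplying all scores by a positive constant does not change the Top-$K$ active set. Bounded parameters therefore do not limit the number of routing regions, and Proposition~\ref{prop:eff} has no analogue for fixed $K$.

\subsection{Oracle inequality for Top-$K$ gating}

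Define $\fA_K$ as $\fA_\soft$, with the gate $g^{(K)}$ and with the infimum over all of $\RR^D$.

\begin{theorem}\label{thm:topk}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:experts} hold, with any distribution $P_X$ on $\RR^d$. For every $K\in[M]$ there is an estimator such that
\[
\EE\|\hat f-f_0\|_P^2\le\Big\{\sqrt{\fA_K}+(M_S+\sqrt M)\bar a\Big\}^2+Cv\min\Big\{1,\frac{Md\log(en)}n\Big\},
\]
where $C$ is an absolute constant.
\end{theorem}

For Top-$K$ softmax gates, this removes the margin, separation and parameter bounds of \citet{he} and gives leading constant one. The proof combines pattern counting \citep{zhao,ghosh} with aggregation over a net built from part of the sample, as in \citet{rakhlin}.

\subsection{Dense versus sparse routing}

Define $\fM_K$ as $\fM_\soft$, with $g^{(K)}$ in place of $g^\soft$.

\begin{theorem}\label{thm:topklower}
There are $c>0$ and $M_0$, depending only on $d$, such that for all $n\ge1$, $B>0$, $M\ge M_0K$ and $a\ge0$,
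\[
\fM_K(n,a)\ge c\min\Big\{1,\frac MK\Big(a^2+\frac{\log(en)}n\Big)\Big\}.
\]
\end{theorem}

For fixed $d$ and $K$, this matches Theorem~\ref{thm:topk}. Now use the same box $B=C_1\log M$ for both gates and let $n\to\infty$. The four theorems give
\[
\fM_\soft(n,0)\to0\iff(\log M)^{1+d/2}=o(n),\qquad
\fM_K(n,0)\to0\iff M\log n=o(n).
\]
This compares the costs of learning the two classes. A Top-$K$ gate may still predict better when the target has many sharply separated regions, since its approximation error may then be smaller.

\section{Conclusions and outlook}\label{sec:concl}

\subsection{Main conclusions}

Learning a bounded dense router has the same two regimes as convex aggregation. With few experts, the cost is the parameter count times a logarithm of the parameter radius. With many experts, it behaves like $\Me$ convex aggregation problems, each with $n/\Me$ observations. The same number $\Me$ determines how errors in the experts reach the prediction. For Top-$K$ routing with fixed $K$, both costs are linear in $M$.

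\subsection{Limitations and open questions}

When $B=(\log n)^{o(1)}$, we do not know whether the factor $\log\log n$ in Theorem~\ref{thm:upper} can be removed. The constants in our lower bounds depend on $d$. Moreover, for $B\asymp\log M$ the inequality $\Me<M$ requires $d\lesssim\log M/\log\log M$. In higher dimensions our gains are limited to the leading constant, the logarithm and the noise assumption. The Top-$K$ bounds do not match when $K$ grows. Finally, our estimators are statistical benchmarks, like that of \citet{he}, and we do not claim that they can be computed efficiently.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Appendices~\ref{app:eff}, \ref{app:dense} and~\ref{app:sparse} prove the results of Sections~\ref{sec:eff}, \ref{sec:dense} and~\ref{sec:sparse}. Besides Fano's inequality, we use two classical facts.
\begin{enumerate}
\item[(W)] If $N\ge r$, then $N$ polynomials of degree at most $Q\ge1$ in $r$ real variables realize at most $(8eQN/r)^r$ sign vectors in $\{-,0,+\}^N$ \citep{warren,goldberg}.
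\item[(E)] Suppose a suitably measurable family of sets has at most $N_*$ traces on any $2n$ points, and $\epsilon n\ge8$. The probability that some member of probability greater than $\epsilon$ contains none of $n$ i.i.d.\ points is at most $2N_*2^{-\epsilon n/2}$ \citep{blumer}.
\end{enumerate}
We apply (E) only to a semialgebraic family, for which the measurability requirement holds.

\section{Proofs for Section~\ref{sec:eff}}\label{app:eff}

Fix $\theta\in\Theta(B)$. Write $g_m=g_m^\soft(\cdot;\theta)$, $\psi=\log\sum_me^{s_m}$ and $S_\theta=\sum_m\bar g_m$. Note that $\|\beta_m\|\le B\sqrt d$.

\subsection{Proof of Proposition~\ref{prop:eff}}

Clearly $S_\theta\le M$. Rescale inputs and slopes reciprocally, so that the input ball is $\mathbb B=\{x:\|x\|\le\sqrt L\}$ and all $\beta_m\in\mathbb B$. Let $x_m$ maximize $g_m$ over $\mathbb B$, and put $z_m=x_m+\beta_m$. Then $\|z_m\|^2\le4L$.

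For $z\in\RR^d$, let $y$ minimize $\psi(y)+\|y-z\|^2/2$ over $\mathbb B$. Convexity and the first-order condition give
\[
\psi(x_m)-\psi(y)\ge\langle\nabla\psi(y),x_m-y\rangle\ge\langle z-y,x_m-y\rangle.
\]
Since $\langle a,b\rangle\le\|a+b\|^2/4$, it follows that
\[
\log\frac{g_m(x_m)}{g_m(y)}\le\langle\beta_m-z+y,\,x_m-y\rangle\le\frac{\|z_m-z\|^2}4.
\]
The point $y$ does not depend on $m$, and $\sum_mg_m(y)=1$. Hence
\[
\sum_m\bar g_me^{-\|z-z_m\|^2/4}\le1\qquad\text{for every }z\in\RR^d.
\]
For $\tau\ge1$, average over $z\sim N(0,2(\tau-1)I_d)$. The $m$-th exponential has mean $\tau^{-d/2}e^{-\|z_m\|^2/(4\tau)}$, so $S_\theta\le\tau^{d/2}e^{L/\tau}$. Put $u=2L/d=2C_XB$ and $\tau=\max\{1,u\}$. Then $S_\theta^{2/d}\le\tau e^{u/\tau}\le1+eu$. \qed

\subsection{Proof of Proposition~\ref{prop:sparsify}}

We work in the original coordinates. On the input ball, $|\beta_m^\top x|\le L$ and $|\psi(x)-\psi(0)|\le L$. Therefore $\gamma_m=\log\{g_m(0)/\bar g_m\}$ lies in $[-2L,0]$. The vector $\mu_m=(C_X\sqrt d\,\beta_m,\gamma_m)$ satisfies $\|\mu_m\|^2\le5L^2$ and
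\begin{equation}\label{eq:mu}
g_m(x)/\bar g_m=\exp\{\mu_m^\top\tilde x-\psi(x)+\psi(0)\}.
\end{equation}
Draw $k$ indices independently with probabilities $\bar g_m/S_\theta$ and sort them. Set $V_j=\mu_{i_j}+\xi_j$, with independent $\xi_j\sim N(0,I_{d+1}/2)$. Let $\nu_\theta$ be the resulting law.

The indices contribute at most $\log\binom{M+k-1}k\le k\log(e+eM/k)$ to the divergence. Write $s^2=1/2+5L^2/(d+1)$. Given the indices, each $V_j$ contributes
\[
\frac12\Big\{\frac{(d+1)/2+\|\mu_{i_j}\|^2}{s^2}-(d+1)+(d+1)\log(2s^2)\Big\}\le\frac{d+1}2\log(1+10L^2).
\]
The chain rule proves the first claim.

The gate $g^\omega$ is symmetric in its $k$ pairs, so we may ignore the sorting for the second claim. Fix $x$ and define the i.i.d.\ variables
\[
W_j=S_\theta\frac{g_{i_j}(x)}{\bar g_{i_j}}\exp\Big(\xi_j^\top\tilde x-\frac{\|\tilde x\|^2}4\Big).
\]
By \eqref{eq:mu}, $W_j$ equals $\exp(V_j^\top\tilde x)$ times a factor that does not depend on $j$. Put $\bar y=\sum_mg_m(x)y_m$. Since $\|\tilde x\|^2\le2$,
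\[
\EE W_j=1,\qquad \EE W_j(y_{i_j}-\bar y)=0,\qquad
\EE W_j^2\le eS_\theta\sum_m\frac{g_m(x)^2}{\bar g_m}\le e\Me.
\]
Let $\bar W=k^{-1}\sum_jW_j$, $U=k^{-1}\sum_jW_j(y_{i_j}-\bar y)$ and $\epsilon^2=e\Me/k$. Then $\EE U=0$, $\EE U^2\le4A^2\epsilon^2$ and $\EE(1-\bar W)^2\le\epsilon^2$.

The error $\Delta=\sum_mg_m^\omega(x)y_m-\bar y$ equals $U/\bar W$. Thus $\Delta=U+(1-\bar W)\Delta$, and $|\Delta|\le2A$. Minkowski's inequality gives $(\EE\Delta^2)^{1/2}\le4A\epsilon$. Cauchy--Schwarz then gives $|\EE\Delta|\le4A\epsilon^2$. Consequently,
\[
\EE(\bar y+\Delta-y)^2-(\bar y-y)^2\le16A^2\epsilon^2+4A\cdot4A\epsilon^2\le87A^2\Me/k.\tag*{\qed}
\]

\section{Proofs for Section~\ref{sec:dense}}\label{app:dense}

Write $R(f)=\|f-f_0\|_P^2$.

\subsection{Guarantees for the two procedures}

In this subsection we condition on the experts $f_m$, which are independent of the router sample.

\begin{lemma}\label{lem:agg}
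If $|F_\omega|\le A$ for all $\omega$, then for every probability law $\nu$ the output of Algorithm~\ref{alg:agg} satisfies
\[
\EE R(\hat f)\le\int R(F_\omega)\,\nu(d\omega)+\frac vn\KL(\nu\|\pi).
\]
\end{lemma}

\begin{proof}
Let $\varphi(z)=1+z+z^2/2$, which is at least $1/2$. Since $\varphi(z)\varphi(-z)=1+z^4/4$, we have $\log\varphi(z)\ge-\log\varphi(-z)\ge z-z^2/2$.

Let $\EE_i$ denote expectation given the past and $X_i$, and put $r_i=(f_0-\tilde f_i)(X_i)$. Both $|r_i|$ and $|u_i|$ are at most $2A$, so
\[
\EE_iz_i=\frac{2r_iu_i-u_i^2/2}v,\qquad
\EE_iz_i^2\le\frac{(4\sigma^2+25A^2)u_i^2}{v^2}\le\frac{u_i^2}v.
\]
Because $\int u_i\,dw_i=0$, the normalizer $Z_i=\int\varphi(z_i)\,dw_i$ satisfies $\EE_iZ_i\le1$. Hence $\EE\log Z_i\le0$. For fixed $\omega$,
\[
v\,\EE\log\varphi(z_i(\omega))\ge\EE\{r_i^2-(r_i-u_i(\omega))^2\}=\EE R(\tilde f_i)-R(F_\omega).
\]
Now $\prod_iZ_i=\int\prod_i\varphi(z_i)\,d\pi$, so Jensen's inequality gives
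\[
\int\sum_i\log\varphi(z_i)\,d\nu\le\KL(\nu\|\pi)+\sum_i\log Z_i.
\]
Take expectations, divide by $n$, and use convexity of $R$.
\end{proof}

\begin{lemma}\label{lem:mom}
The output of Algorithm~\ref{alg:mom} satisfies $\EE R(\hat f)\le\inf_{\theta\in\Theta(B)}R(F_\theta)+CvG/n$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We may assume $G\le n$. Put $b=\lfloor n/G\rfloor\ge n/(2G)$.

\emph{Step 1: polynomial approximation.} Fix $x$ and $\theta$, and let $\theta^0$ be the center of the cube containing $\theta$. Since $\|(x,1)\|_1\le C_Xd+1$, the differences $\delta_m=s_m(x;\theta)-s_m(x;\theta^0)$ satisfy $|\delta_m|\le1/8$. Consider
\[
H(\zeta)=\frac{\sum_mg_m^\soft(x;\theta^0)e^{\zeta\delta_m}f_m(x)}{\sum_mg_m^\soft(x;\theta^0)e^{\zeta\delta_m}},\qquad\zeta\in\mathbb C,\ |\zeta|\le2.
\]
On this disc $|e^{\zeta\delta_m}-1|<1/3$. Thus $H$ is analytic, $|H|\le2A$, and its $j$-th Taylor coefficient has modulus at most $2A\,2^{-j}$. We have $H(1)=F_\theta(x)$, and the coefficients of order at most $Q$ sum to $p_\theta(x)$. Therefore
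\begin{equation}\label{eq:taylor}
|p_\theta-F_\theta|\le2A\,2^{-Q}\le A/n,\qquad |p_\theta|\le2A.
\end{equation}

\emph{Step 2: uniform accuracy of the medians.} Let $\mathcal F=\{p_\theta:\theta\in\Theta_0\}$ and $\mathcal H=(\mathcal F+\mathcal F)/2$. For $h\in\mathcal H$ and $f\in\mathcal F$, the identity $\ell_{h,f}=(h-f)\{(21h+19f)/20-2y\}$ gives
\[
\EE\ell_{h,f}=R(h)-R(f)+\tfrac1{20}\|h-f\|_P^2,\qquad\EE\ell_{h,f}^2\le v\|h-f\|_P^2.
\]
Let $\xi$ be the smallest nonnegative number such that
\begin{equation}\label{eq:xi}
\{T(h,f)-\EE\ell_{h,f}\}^2\le\xi\,\frac vb\|h-f\|_P^2\qquad\text{for all }(h,f)\in\mathcal H\times\mathcal F.
\end{equation}
We show that $\EE\xi\le C$.

Fix an integer $s\ge576$. Call a block bad for $(h,f)$ if its average $\bar\ell_{h,f}$ satisfies
\[
(\bar\ell_{h,f}-\EE\ell_{h,f})^2-\frac{sv}b\|h-f\|_P^2>0.
\]
By Chebyshev's inequality this has probability at most $1/s$. Fix the data in the block and the three cubes containing the parameters of $(h,f)$. The left side is then a polynomial of degree at most $4Q$ in $3D$ variables, because integration over $(X,Y)$ acts only on the coefficients. By (W), the number of possible sets of bad blocks among any $sG$ blocks is at most
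\[
J^{3D}\Big(\frac{32eQsG}{3D}\Big)^{3D}\le\Big(\frac{30JQG}D\Big)^{3D}s^{3D}\le2^{G/2}s^{G/4}.
\]
The last step uses $G/D\ge100\log(eJQ)$.

If $\xi>s$, some pair has at least $G/2$ bad blocks. Add $(s-1)G$ independent blocks. By Markov's inequality, with conditional probability at least $1/2$ that pair has at most $2G$ bad blocks among the new ones, and hence at most $3G$ in total. Now randomly permute all $sG$ blocks. A fixed set of at most $3G$ blocks occupies at least half of the first $G$ positions with probability at most $2^G(3/s)^{G/2}$. Exchangeability and a union bound give
\[
\PP(\xi>s)\le2\cdot2^{G/2}s^{G/4}\cdot2^G(3/s)^{G/2}=2(576/s)^{G/4}\le2(576/s)^2.
\]
Summing over $s$ proves $\EE\xi\le C$.

\emph{Step 3: a good midpoint.} Let $f^\circ$ minimize $R$ over $\mathcal F$, and define
\[
\Gamma(f)=R\Big(\frac{f^\circ+f}2\Big)+\frac{\|f-f^\circ\|_P^2}8=\frac{R(f^\circ)+R(f)}2-\frac{\|f-f^\circ\|_P^2}8.
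\]
Let $f'$ minimize $\Gamma$ over $\mathcal F$, and put $h^\circ=(f^\circ+f')/2$. For every $f\in\mathcal F$,
\[
R(h^\circ)+\tfrac12\|h^\circ-f^\circ\|_P^2=\Gamma(f')\le\Gamma(f)\le R(f)-\tfrac18\|f-f^\circ\|_P^2.
\]
Since $x^2/2+y^2/8\ge(x+y)^2/10$, we obtain $R(h^\circ)-R(f)\le-\|h^\circ-f\|_P^2/10$.

\emph{Step 4: conclusion.} Put $\epsilon^2=\xi v/b$. By Step 3 and \eqref{eq:xi},
\[
\max_{f\in\mathcal F}T(h^\circ,f)\le\sup_{r\ge0}(\epsilon r-r^2/20)=5\epsilon^2.
\]
The selected midpoint $\hat h\in\mathcal H$ satisfies the same bound. Applying \eqref{eq:xi} again gives $R(\hat h)-R(f)\le10\epsilon^2$ for every $f\in\mathcal F$. By \eqref{eq:taylor} and the choice of $\Theta_0$, replacing $p$ by $F$ and $\Theta_0$ by $\Theta(B)$ costs $O(A^2/n)$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Condition on the experts. We claim that for each of the values
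\[
r=1,\qquad r=\frac{Md}n\log(e+dB+\log n),\qquad r=\frac{Md}n\log(en),\qquad r=\sqrt{\frac{\Me\Lambda}n},
\]
there is an estimator with
\begin{equation}\label{eq:cond}
\EE R(\hat f)\le\inf_{\theta\in\Theta(B)}R(F_\theta)+Cvr.
\end{equation}
For the first, take $\hat f=0$. The second follows from Lemma~\ref{lem:mom}, and the third from Lemma~\ref{lem:net} below with $K=M$.

For the fourth we may assume $\Lambda\le n$. Put $k=\lceil\sqrt{n\Me/\Lambda}\rceil\le2\sqrt{n\Me/\Lambda}$. Since $M/k\le M\sqrt{\Lambda/n}$, Proposition~\ref{prop:sparsify} gives $\KL(\nu_\theta\|\pi_k)\le Ck\Lambda$. Apply its second inequality with $y=f_0(x)$ and $y_m=f_m(x)$, and integrate over $x$. Lemma~\ref{lem:agg} yields
\[
\EE R(\hat f)\le R(F_\theta)+\frac{87A^2\Me}k+\frac{Cvk\Lambda}n,
\]
which proves the claim. We use the estimator with the smallest $r$, a choice that does not depend on the data.

It remains to average over the experts. Fix $\theta$, and let $e_m$ be the time average of $\hat f^t_{R,m}-f^*_{R,m}$ over $\mathcal I$. Jensen's inequality gives $\EE\|e_m\|_P^2\le\bar a^2$. By Jensen's inequality for the gating weights and Proposition~\ref{prop:eff},
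\begin{equation}\label{eq:experts}
\EE\Big\|\sum_mg_m^\soft(\cdot;\theta)e_m\Big\|_P^2\le\sum_m\bar g_m(\theta)\,\EE\|e_m\|_P^2\le\Me\bar a^2.
\end{equation}
Let $F_\theta^*$ be the MoE with the benchmark experts. Minkowski's inequality gives
\[
\{\EE R(F_\theta)\}^{1/2}\le R(F_\theta^*)^{1/2}+(M_S+\sqrt{\Me})\bar a.
\]
Take expectations in \eqref{eq:cond} and then the infimum over $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants depend only on $(d,C_1)$. We construct many gates by choosing which experts are active and where each is placed. Experts with output zero surround each active expert and confine its weight.

\emph{Step 1: configurations.} Put $c_0=e^{-d/4}/(2+3^d)$, and fix an integer $T\ge4$ with $e^{2-2T}\le c_0/2$. For integers $p\ge1$ and $1\le k\le M/(2000d)$, set
\[
N=p^d,\qquad q=T(p+1),\qquad h=\lceil k/N\rceil,\qquad u=\lfloor M/(2k)\rfloor\ge1000.
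\]
Then $q^d\asymp N$ and $h\le k\le M$. The \emph{centers} are the $N$ points $Tj/q$ with $j\in[p]^d$. For a center $c$, let $I_c=\{x:\|x-c\|_\infty\le1/(2q)\}\subset[0,1]^d$.

Choose disjoint sets $E_1,\dots,E_k\subset\{m:m\le M/2\}$ of size $u$, with union $E$. A \emph{configuration} is $\omega=(m_i,c_i)_{i\le k}$, where $m_i\in E_i$, each $c_i$ is a center, and no center is used more than $h$ times.

There are at least $(Nh/e)^k$ injections $[k]\to[N]\times[h]$, and each sequence of centers arises from at most $h^k$ of them. Hence there are at least $(uN/e)^k$ configurations. At most $2^k(uN)^{k/2}$ differ from a given one in fewer than $k/2$ coordinates. Since $(2e)^4<1000$, greedy selection gives a set $\Omega$ of configurations that differ pairwise in at least $k/2$ coordinates, with
\begin{equation}\label{eq:H}
H:=\log|\Omega|\ge\frac k4\log(uN)\gtrsim k\log\frac{eMN}k.
\end{equation}

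\emph{Step 2: gates.} Put $\gamma=\min\{1,2-1/C_1\}$ and require
\begin{equation}\label{eq:admissible}
2dq^2\le\gamma B.
\end{equation}
This implies $2q^2\le B$ and $\log M+2dq^2\le2B$. For $c\in[0,1]^d$, define the affine score
\[
t_c(x)=B+q^2(2c^\top x-\|c\|^2).
\]
Given $\omega$, assign score $t_{c_i}-\log h$ to expert $m_i$. For each occupied center $c$, place one \emph{guard} at each of the $2d$ sites $c'=c\pm\mathbf e_j/q$, where $\mathbf e_j$ is a coordinate vector. The guards are distinct experts with indices in $(M/2,M)$, and the guard at $c'$ has score $t_{c'}$. There are enough indices because $2dk\le M/2-1$. Expert $M$ has score zero. All remaining experts are \emph{idle} and have score $-B$. By \eqref{eq:admissible}, the parameter lies in $\Theta(B)$. In this proof, $g^\omega$ denotes the resulting gate.

Divide all exponentiated scores by $\exp(B+q^2\|x\|^2)$. A guard at $c'$ then has weight $e^{-q^2\|x-c'\|^2}\ge e^{-dq^2}$. Expert $m_i$ has weight $h^{-1}e^{-q^2\|x-c_i\|^2}$. An idle expert has weight at most $e^{-2B}\le M^{-1}e^{-2dq^2}$, and expert $M$ has weight at most one. Each site of the lattice $q^{-1}\mathbb Z^d$ carries a total coefficient of at most one. The total weight is therefore at most $2+\sum_{j\in\mathbb Z^d}e^{-\|qx-j\|^2}\le2+3^d$. We obtain
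\begin{align}
g^\omega_{m_i}(x)&\ge c_0/h&&\text{for }x\in I_{c_i},\label{eq:a}\\
g^\omega_{m_i}(x)&\le h^{-1}\exp(1-2q\|x-c_i\|_\infty)&&\text{for }x\in[0,1]^d,\label{eq:b}\\
g^\omega_m(x)&\le M^{-1}e^{-dq^2}&&\text{for idle }m\text{ and }x\in[0,1]^d.\label{eq:c}
\end{align}
For \eqref{eq:b}, divide by the weight of the guard that lies toward $x$ along a largest coordinate of $x-c_i$. For \eqref{eq:c}, divide by the weight of any guard.

Put $\delta^2=k/(h^2N)\asymp\min\{k/N,N/k\}$. Integrate the squares of \eqref{eq:b} and \eqref{eq:c}. Since $1/M\le k/h^2$,
\begin{equation}\label{eq:radius}
\sum_{m\in E}\|g_m^\omega\|_P^2\lesssim\frac k{h^2q^d}+\frac{e^{-2dq^2}}M\lesssim\delta^2.
\end{equation}
Suppose $\omega'$ differs from $\omega$ in coordinate $i$. Under $\omega'$, expert $m_i$ is idle or has a different center. In either case, \eqref{eq:b} and \eqref{eq:c} give $g^{\omega'}_{m_i}\le e^{2-2T}/h\le c_0/(2h)$ on $I_{c_i}$. This cube has volume $q^{-d}$. By \eqref{eq:a},
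\begin{equation}\label{eq:sep}
\sum_{m\in E}\|g_m^\omega-g_m^{\omega'}\|_P^2\gtrsim\delta^2\qquad\text{for distinct }\omega,\omega'\in\Omega.
\end{equation}

\emph{Step 3: experts and testing.} Take $f_m=f_m^*=\lambda\cos(2\pi m\nu x_1)$ for $m\in E$, with $0<\lambda\le1$, and let all other experts be zero. For bounded functions $b_m$, the Riemann--Lebesgue lemma gives
\[
\Big\|\sum_{m\in E}b_mf_m\Big\|_P^2\longrightarrow\frac{\lambda^2}2\sum_{m\in E}\|b_m\|_P^2\qquad\text{as }\nu\to\infty.
\]
Since $\Omega$ is finite, \eqref{eq:radius} and \eqref{eq:sep} allow us to fix $\nu$ so that all pairwise squared distances between the regression functions are of order $\lambda^2\delta^2$. The divergence between two sample laws is $n/2$ times their squared distance. Choose $\lambda^2=\min\{1,c'H/(n\delta^2)\}$, with $c'$ small enough that all these divergences are at most $H/4$. As $H\ge\frac14\log1000$, Fano's inequality bounds the testing error below by $1-1/4-(\log2)/H\ge1/3$. Thus $\fM_\soft(n,0)\gtrsim\lambda^2\delta^2$, and \eqref{eq:H} gives
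\begin{equation}\label{eq:Phi}
\fM_\soft(n,0)\gtrsim\min\Big\{\frac kN,\ \frac Nk,\ \frac kn\log\frac{eMN}k\Big\}.
\end{equation}

\emph{Step 4: choice of $k$ and $N$.} Take $M_0\ge16$ large enough that $k=p=1$ is admissible; in particular $B\ge1$. Put $S=B^{d/2}$, so that $\Me\asymp M\wedge S$. Every real pair $(k,N)\in[1,M]\times[1,S]$ is within constant factors of an admissible pair. Hence \eqref{eq:Phi} holds for all such real pairs. Define $\Lambda_0=\log(e+B+M/\sqrt n)$ and
\[
r=\min\Big\{1,\ \frac Mn\log\big(e+(n\wedge B)\big),\ \sqrt{\frac{S\Lambda_0}n}\Big\}\gtrsim1\wedge\Psi.
\]
We show that all three entries in \eqref{eq:Phi} can be made $\gtrsim r$.

Suppose $S\le M$. Take $N=S$ and $k=M\wedge(S/r)$. Then $k/N\ge1$ and $N/k\ge r$. If $k=M$, the third entry is $(M/n)\log(eS)\gtrsim r$. Otherwise $Mr>S$, and the third entry equals $S\log(eMr)/(nr)$. For $r<n^{-1/2}$, this is at least $1/(nr)\ge r$. For $r\ge n^{-1/2}$, we have $Mr\ge\max\{S,M/\sqrt n\}$, so it is $\gtrsim S\Lambda_0/(nr)\ge r$.

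Suppose $S>M$. Take $k=M$ and $N=\max\{M,S\wedge\sqrt n\}$. The second entry is at least one, and the third is $(M/n)\log(eN)\gtrsim r$. The first is at least $1\wedge(M/\sqrt n)\gtrsim r$, because $\log(e+n)\lesssim\sqrt n$.

In both cases $\fM_\soft(n,a)\ge\fM_\soft(n,0)\gtrsim1\wedge\Psi$.

\emph{Step 5: expert error.} Take an admissible pair with $k=N\asymp M\wedge S$, and a configuration that uses each center once. Let all the given experts $f_m$ be zero. Partition $[0,1]^d$ into $2n$ cells of equal volume, and let $\eta(x)$ be an independent random sign on each cell. Set
\[
f^*_{m_i}=\lambda\eta\,\mathbf 1_{I_{c_i}},\qquad\lambda^2=1\wedge(q^da^2),
\]
and let the other benchmarks be zero. Then $\|f_m-f_m^*\|_P\le a$ for every $m$. The target is $f_0=\lambda\eta w$, where $w=\sum_ig^\omega_{m_i}\mathbf 1_{I_{c_i}}$, and $\|w\|_P^2\gtrsim1$ by \eqref{eq:a}.

Each cell contains no observation with probability at least $1/2$. On that event its sign is still uniform given the data. The Bayes risk is therefore at least $\lambda^2\|w\|_P^2/2\gtrsim1\wedge(\Me a^2)$. Taking the larger of this bound and that of Step 4 proves the theorem. \qed

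\subsection{Proof of Corollary~\ref{cor:rate}}

For fixed $d$ we have $\Me\asymp(\log M)^{d/2}$ and $\Lambda\asymp\Lambda_0\asymp\log(\log M+M/\sqrt n)$. The condition on $M$ gives $\log(e+dB+\log n)\asymp\log\log M$. The upper bound now follows from Theorem~\ref{thm:upper} and the zero estimator. For the lower bound, if $B\le n$ then $\log(e+(n\wedge B))\asymp\log\log M$. If $B>n$, then $M/n\gtrsim1$, and the first entry of $\Psi$ can be ignored after truncation at one. \qed

\section{Proofs for Section~\ref{sec:sparse}}\label{app:sparse}

\subsection{Proof of Theorem~\ref{thm:topk}}

Write $F_\theta^K=\sum_mg_m^{(K)}(\cdot;\theta)f_m$. The theorem follows from the next lemma and the last paragraph of the proof of Theorem~\ref{thm:upper}, using $g_m^{(K)}\le1$ in \eqref{eq:experts}.

\begin{lemma}\label{lem:net}
Conditionally on the experts, there is an estimator with
\[
\EE R(\hat f)\le\inf_{\theta\in\RR^D}R(F_\theta^K)+Cv\min\{1,Md\log(en)/n\}.
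\]
\end{lemma}

\begin{proof}
The zero estimator gives the first entry of the minimum, so we may assume $D\le n/2$. Let $\Pi(x,\theta)$ be the vector of signs of
\[
s_m(x;\theta)-s_{m'}(x;\theta)-j/n,\qquad m,m'\in[M],\quad j\in\mathbb Z,\quad|j|\le n^2.
\]
Suppose $\Pi(x,\theta)=\Pi(x,\theta')$. The two parameters then have the same active set and the same top expert $m_0$ at $x$. For active $m$, put $b_m=\exp\{s_m(x;\theta)-s_{m_0}(x;\theta)\}$, and define $b'_m$ likewise. The two exponents either differ by at most $1/n$ or are both below $-n$. Hence $|b_m-b'_m|\le2b_m/n+e^{-n}$. Since $\|b\|_1\ge1$ and $Me^{-n}\le1/n$,
\begin{equation}\label{eq:pattern}
\|g^{(K)}(x;\theta)-g^{(K)}(x;\theta')\|_1\le\frac{2\|b-b'\|_1}{\|b\|_1}\le\frac6n.
\end{equation}

Each $x$ contributes at most $3n^4$ affine functions of $\theta$. By (W), any $n$ or fewer inputs admit at most $N_*=(24en^5)^D$ sequences of patterns. Put $n'=\lfloor n/2\rfloor$. Choose one parameter for each sequence realized on $X_1,\dots,X_{n'}$; semialgebraic choice makes this measurable. Run Algorithm~\ref{alg:agg} on the remaining observations, with the uniform prior on the corresponding predictors.

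Fix $\theta$, and let $\theta^\dagger$ be its representative. Apply (E) to the sets $\{x:\Pi(x,\theta')\ne\Pi(x,\theta)\}$, indexed by $\theta'$, with $\epsilon=2\log_2(2nN_*)/n'$. With probability at least $1-1/n$, the patterns of $\theta$ and $\theta^\dagger$ differ on a set of $P_X$-measure at most $\epsilon$. By \eqref{eq:pattern},
\[
\EE R(F^K_{\theta^\dagger})-R(F^K_\theta)\le4A\,\EE\int|F^K_{\theta^\dagger}-F^K_\theta|\,dP_X\le4A^2(8/n+2\epsilon).
\]
Lemma~\ref{lem:agg}, applied conditionally on the first $n'$ observations, adds at most $2v\log(N_*)/n$. Both terms are $O(vD\log(en)/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:topklower}}

Form $M'=\lfloor M/K\rfloor$ consecutive groups of $K$ experts. The members of a group have the same expert function, benchmark and score. Leftover experts have output zero and score zero. Use the configurations and guards of Appendix~\ref{app:lower}, with the $M'$ groups in place of the $M$ experts and with $k\le N$, so that $h=1$. A group placed at a center or guard site $c$ receives the score
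\[
\frac B{d+1}\big(d+1+2c^\top x-\|c\|^2\big),
\]
which is positive on $[0,1]^d$. All other groups receive score zero. The parameter lies in $\Theta(B)$ for every $q$, so \eqref{eq:admissible} is no longer needed.

For almost every $x$, the Top-$K$ gate selects exactly the group at the nearest occupied site. In the interior of $I_{c_i}$ that site is $c_i$, and outside $I_{c_i}$ one of its guards is closer. The total weight of group $m_i$ is therefore $\mathbf 1_{I_{c_i}}$ almost everywhere, and idle groups have weight zero. Thus \eqref{eq:radius} and \eqref{eq:sep} hold for the total group weights, with $\delta^2=k/N$.

Step 3 of Appendix~\ref{app:lower}, after rounding by constant factors, gives
\[
\fM_K(n,0)\gtrsim\min\Big\{\frac{M'}N,\ \frac{M'}n\log(eN)\Big\}\qquad\text{for all }N\ge M'.
\]
The choice $N=\max\{M',\sqrt n\}$ yields $\fM_K(n,0)\gtrsim1\wedge\{M'\log(en)/n\}$. Step 5 with $k=N\asymp M'$ yields $\fM_K(n,a)\gtrsim1\wedge(M'a^2)$. Since $M'\asymp M/K$, the theorem follows. \qed

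\end{document}
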